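# Age of Information for Rate-Constrained Scheduling with Delayed Feedback: A Staircase Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point sends generate-at-will updates over erasure channels under an average transmission rate constraint. A noisy report of each outcome returns after a fixed delay. We ask how the optimal age of information (AoI) depends on this delay. Consider first one link in continuous time, with erasure probability $\varepsilon$, and let $\tau$ be the product of the delay and the allowed rate. If no report makes a failure certain, as with lossy ACK-only feedback, the optimal AoI equals the zero-feedback optimum divided by $1+g\varepsilon^{2\lfloor\tau\rfloor}$ for all $\tau$ outside a set of finite measure. Here $g$ is an explicit constant of the feedback channel. For every informative memoryless feedback channel, including error-free ACKs/NACKs, we find the gain from feedback up to a factor $1+o(1)$ as $\tau\to\infty$, together with the shape of the transitions between steps. The single-link optimum gives a delay-dependent lower bound for every slotted multi-user network. With finitely many user types, this bound is asymptotically tight when the mean transmission interval per user grows and the delays scale with it.

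## I. Introduction

The AoI of a receiver is the time since its freshest update was generated [2]. When transmissions are unreliable and their average rate is limited, feedback lowers the AoI by telling the sender where to spend its budget. The two extreme cases are well understood. Lower bounds for instantaneous error-free feedback appear in [3], [4]. Feng and Yang [5] solved a single energy-harvesting link with perfect and with zero feedback, and Munari and Badia [6] compared the two over a finite horizon. Zhu, Lo, Lin and Zhang [1] obtained a multi-user lower bound for zero feedback and attained it in many cases.

Between these extremes, the known results are policies and approximation guarantees. Ji et al. [7] and Zhao and Kadota [8] schedule according to the conditional expected AoI. The policy of [1] handles both feedback delays and feedback losses. For generate-at-will (GAW) traffic, its guarantee is twice the perfect-feedback bound plus a constant. Banerjee and Ulukus [9] give a 4-approximation for one link with arbitrary delays and a separate sampling constraint. To our knowledge, no lower bound for the model of [1] depends on the value of a finite feedback delay.

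Delayed acknowledgments have also been studied on channels with random service times. In [10] the sender waits for each acknowledgment. Wang [11] and Liyanaarachchi and Ulukus [12] let it transmit earlier, and [11] quantifies the benefit of delayed feedback for queues. In the erasure model, any number of packets may await their reports, and the sender controls this number, since it can pause to learn more. This leads to three questions.

(i) What is the optimal AoI as a function of the feedback delay?

(ii) How fast does the value of feedback vanish, and which property of the feedback channel determines it?

(iii) Does the answer carry over to users that share a slotted channel?

Our contributions, all for GAW traffic, are as follows.

(i) *Exact optimum.* For one continuous-time link, we give explicit intervals of delays on which the optimal AoI is constant and has a closed form (Theorem 5). If no report makes a failure certain, these intervals cover all delays except a set of finite measure.

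(ii) *Large delays.* For every informative feedback channel, we find the asymptotic gain from feedback, uniformly across the steps and the transitions between them (Theorem 6).

(iii) *Slotted networks.* We obtain a lower bound for every network and prove that it is tight in a scaling limit. For one user whose delay lies on a step, it is tight to within $\rho/2$ slots, where $\rho$ is the allowed rate (Theorem 7).

**Table I. Comparison with related work.**

| Work | Feedback | Result |
|---|---|---|
| [5] | zero or perfect | optimum for one link |
| [1] | zero | lower bound, attained in many cases |
| [1], [8] | delayed or lossy | constant-factor guarantees |
| [9] | delayed | factor 4, with a sampling constraint |
| This paper | delayed and noisy | optimum on explicit intervals; sharp large-delay asymptotics |

Our reference policy is a minimum-variance controller in the sense of Åström [13]. Linear-quadratic control with multiplicative noise and a lag of a fixed number of steps was solved in [14]. Our converse uses martingale multipliers for causality constraints, an idea from [15]. The new difficulty is that the delay is fixed in time, so the lag in packets is under the sender's control.

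Section II sets up the model. Sections III and IV treat one link, and Section V treats slotted networks. Section VI evaluates the formulas, and Section VII concludes.

## II. System Model

### A. Network description

We use the GAW model of [1] with a general memoryless feedback channel. In each slot, an access point (AP) sends a fresh packet to at most one of $N$ users. A transmission to user $n$ fails with probability $\varepsilon_n\in(0,1)$, and we write $p_n=1-\varepsilon_n$. The AoI starts at $h_{n,0}=1$. It satisfies $h_{n,t+1}=1$ after a success in slot $t$, and $h_{n,t+1}=h_{n,t}+1$ otherwise.

A transmission in slot $t$ produces a *report* from a finite alphabet, which the AP can use from slot $t+D_n+1$. Silence counts as a report. The pairs (outcome, report) are i.i.d. for each user and independent across users.

We drop the index $n$ when discussing one link. Let $M$ be the conditional probability of failure given the report, so that $\mathbb EM=\varepsilon$. Let $\bar M$ be its largest possible value. Write $\|\cdot\|$ for the $L^2$ norm, and put
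$$m=\|M\|\le\sqrt\varepsilon,\qquad v=\operatorname{Var}M,\qquad g=\frac{v}{1-m^2}.$$
For $d\in\{0,1,\dots,\infty\}$, define
$$s_d=v\,\frac{1-\varepsilon^{2d}}{1-\varepsilon^2}<\frac12,\qquad \kappa_d=\frac{1-m^2}{p(1-s_d)}=\frac{1+\varepsilon}{1+g\varepsilon^{2d}}\ge1.\tag{1}$$
For the two mechanisms of [1], with feedback loss probability $\sigma<1$, Bayes' rule gives
$$\begin{aligned}
&\text{ACKs:}&& \bar M=\frac{\varepsilon}{\varepsilon+\sigma p},&& g=\frac{\varepsilon^2(1-\sigma)}{\varepsilon+\sigma};\\
&\text{ACKs/NACKs:}&& \bar M=1,&& g=\frac{\varepsilon(1-\sigma)}{1+\varepsilon\sigma}.
\end{aligned}\tag{2}$$

### B. Problem formulation

Given weights $\alpha_n>0$ with sum one, let
$$J^*=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_n\alpha_n\mathbb E h_{n,t}.\tag{3}$$
The infimum is over randomized non-anticipative policies whose long-run expected number of transmissions per slot is at most $\rho\in(0,1]$.

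We analyze (3) through a single link in continuous time. The link transmits at times $0\le t_1\le t_2\le\cdots$. Its age starts at zero, grows at unit rate, and drops to zero at each success. Report $k$ arrives at time $t_k+\tau$ and gives the failure probability $M_k$.

Let $\mathcal G_k$ be generated by the policy's random seed and the first $k$ reports. A policy is *admissible* if it uses only reports that have arrived, that is,
$$t_k\ \text{ and }\ \min\{t_l,\,t_k+\tau\}\ \ (l>k)\quad\text{are }\mathcal G_{k-1}\text{-measurable}.\tag{4}$$
Let $A^*(r,\tau)$ be the infimum of the long-run expected average age over admissible policies of rate at most $r$. Rescaling time gives
$$A^*(r,\tau)=\frac{K(r\tau)}{2pr},\qquad K(\tau)\triangleq2pA^*(1,\tau).\tag{5}$$
Our goal is to find $K$. It is nondecreasing. An initial coin toss between two policies shows that $A^*$ is convex in $r$, so $K(u)/u$ is convex on $(0,\infty)$.

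## III. Point-to-Point Scenarios: Exact Results

### A. Reduction to stationary policies

A *block policy* of length $T$ restarts at times $0,T,2T,\dots$ with a fresh seed and uses only reports from its current block. It transmits at the start of each block, and it makes a bounded number of transmissions per block.

A *stationary policy* is indexed by $k\in\mathbb Z$, with $t_0=0$. Here $\mathcal G_k$ is the past of a stationary sequence that includes the reports, and report $k$ is independent of $\mathcal G_{k-1}$. We require the following.

- The intervals $X_k=t_k-t_{k-1}$ are bounded and jointly stationary with that sequence.
- $X_k$ and $\min\{t_l-t_k,\tau\}$, for $l>k$, are $\mathcal G_{k-1}$-measurable.
- $t_k/k\to\mathbb EX_0$ almost surely, and $t_{k+n}-t_k\ge1$ for some fixed $n$.

Run from time zero with $\mathcal G_0$ as its seed, such a policy is admissible. Let $H_k$ be the stationary solution of
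$$H_k=M_{k-1}H_{k-1}+X_k.\tag{6}$$

**Lemma 1.** *(i) The rate $r$ and average age $A$ of a stationary policy satisfy*
$$\frac1r=\mathbb EX_0=p\,\mathbb EH_0,\qquad A=\frac r2(1-m^2)\,\mathbb EH_0^2.\tag{7}$$
*(ii) Suppose that an admissible policy has limiting age at most $A$ and limiting rate at most $r$ along a sequence of horizons tending to infinity. For every $\delta>0$ and every large enough $T$ in that sequence, some block policy of length $T$ has age at most $A+\delta$ and rate at most $r+\delta$. It has a stationary version with the same age and rate.*

*Proof.* See Appendix A.

### B. Reference policy

The next construction chooses $t_k$ without using the last $d$ reports. We call $d$ its *lag*. For finite $d$, put
$$B_d=\frac1{1-\bar M+(\bar M-\varepsilon)\varepsilon^d},\qquad \beta_d=1+\varepsilon^{d+1}B_d.$$

**Lemma 2.** *For each $d\le\infty$, there is a stationary sequence $H_k^*\ge0$, a function of $(M_j)_{j<k}$, such that*
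$$H_k^*=\frac1p+\sum_{j=1}^d\varepsilon^{j-1}\xi_{k-j},\qquad \xi_k\triangleq(M_k-\varepsilon)H_k^*.\tag{8}$$
*It solves (6) with the intervals*
$$X_k^*=1-\varepsilon^d\xi_{k-d-1}\qquad(X_k^*=1\text{ if }d=\infty).\tag{9}$$
*Each moment of $H_0^*$ is bounded uniformly in $d$. For finite $d$,*
$$H_k^*\le B_d,\qquad(1-\bar M)B_d\le X_k^*\le\beta_d.\tag{10}$$

*Proof.* See Appendix B.

Every stationary policy can be compared exactly with the reference driven by the same reports.

**Lemma 3.** *Fix $d\le\infty$ and a stationary policy. Let $\eta_k=H_k-H_k^*$ and $c_i=\sum_{j=i}^d\varepsilon^{2j-i-1}$. Then*
$$2pA=\kappa_d\big(2-r+rp^2\mathcal E_d\big),\qquad \mathcal E_d\triangleq(1-s_d)\|\eta_0\|^2+2\sum_{i=1}^dc_i\,\mathbb E[\xi_0X_i].\tag{11}$$

*Proof.* See Appendix B.

The first term of $\mathcal E_d$ is the cost of leaving the reference. The second is the effect of using a report within the next $d$ intervals. By Lemma 1, if $\mathcal E_d\ge0$ for all stationary policies with delay $\tau$, then $K(\tau)\ge\kappa_d$.

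The reference may need a report before it arrives. Lengthening some intervals repairs this.

**Lemma 4.** *For finite $d$ and $u>0$, let $w=\big\|(u-\sum_{i=0}^dX_{-i}^*)^+\big\|$. Then*
$$K\big(u/(1+w)\big)\le\kappa_d(1+4w^2).\tag{12}$$

*Proof.* See Appendix B.

Lemma 3 with $d=0$ gives $K\ge\kappa_0$. With $d=\infty$ and $X_k=1$, it gives $K\le1+\varepsilon$. Lemma 4 with $d=0$ and $u\to0$ then gives $K(0)=K(0+)=\kappa_0$. Together with convexity, this shows that $K$ is continuous on $[0,\infty)$.

### C. The staircase

Let $\overline\tau_d=(d+1)(1-\bar M)B_d$ and $\underline\tau_0=0$. For $d\ge1$, let $\underline\tau_d$ be the unique solution $\tau>d\beta_d$ of
$$B_d\sum_{i=1}^d\frac{(i^2+1)\varepsilon^i}{\tau-i\beta_d}=2(1-s_d).\tag{13}$$

**Theorem 5.** *For every feedback channel and every integer $d\ge0$, we have $K(\tau)\ge\kappa_d$ for $\tau\ge\underline\tau_d$, and $K(\tau)\le\kappa_d$ for $\tau\le\overline\tau_d$. Hence*
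$$K(\tau)=\frac{1+\varepsilon}{1+g\varepsilon^{2d}}\qquad\text{whenever }\ \underline\tau_d\le\tau\le\overline\tau_d.\tag{14}$$
*If $\bar M<1$, then $\underline\tau_d=d+O(d^2\varepsilon^d)$ and $\overline\tau_d=d+1-O(d\varepsilon^d)$. In that case, $K(\tau)=\kappa_{\lfloor\tau\rfloor}$ outside a set of finite Lebesgue measure.*

*Proof.* See Appendix C.

We call a nonempty interval $[\underline\tau_d,\overline\tau_d]$ *step $d$*. Shortening the delay within a step gains nothing. By (2), the condition $\bar M<1$ holds for the ACKs mechanism whenever $\sigma>0$.

**Remark 1.** On step $d$, the optimal policy (9) is a threshold rule on the conditional expected age $\hat h$ used in [1], [7]–[9]. By (10), exactly $d$ earlier reports are outstanding at each transmission, so (8) gives $\hat h=1/p$ at that moment. After $t_{k-1}$, the estimate restarts from $\varepsilon/p=1/p-1$. One report arrives within time $(1-\bar M)B_d\le1$ and shifts it by $\varepsilon^d\xi_{k-d-1}$. Thus (9) says: transmit when $\hat h$ reaches $1/p$.

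## IV. Point-to-Point Scenarios: Large Delays

Theorem 5 leaves gaps between the steps. It also gives no step of positive length when $\bar M=1$, because a long run of NACKs makes the intervals (9) too short. The next theorem covers both cases asymptotically.

**Theorem 6.** *Fix $\varepsilon\in(0,1)$ and a feedback channel with $g>0$. Let $d=\lfloor\tau\rfloor$ and $\chi_d=\varepsilon^{d-1}\sqrt{g(1-\varepsilon^2)}$. As $\tau\to\infty$ through the reals,*
$$1-\frac{K(\tau)}{1+\varepsilon}=g\varepsilon^{2d}+\left[\Big(\chi_d-\frac{\tau-d}{d}\Big)^+\right]^2+o(\varepsilon^{2d}).\tag{15}$$

*Proof.* See Appendix D.

**Remark 2.** The left side of (15) is the fraction of the zero-feedback age that feedback removes. To leading order, it falls from $g\varepsilon^{2d-2}$ to $g\varepsilon^{2d}$ along a parabola on $[d,d+d\chi_d]$. It then stays constant until $d+1$. On the parabola, it is asymptotically optimal to time-share between a slightly slower policy of lag $d-1$ and a slightly faster policy of lag $d$. In both (14) and (15), the value depends on the feedback channel only through $g$.

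## V. Extension to Slotted Multi-User Scenarios

Let $K_n$ be the function (5) for user $n$, and define
$$\underline J=\frac12+\min_{\rho_n>0,\ \sum_n\rho_n\le\rho}\ \sum_n\frac{\alpha_nK_n\big(\rho_n(D_n+1)\big)}{2p_n\rho_n}.\tag{16}$$

**Theorem 7.** *(i) Every network satisfies $J^*\ge\underline J$.*

*(ii) Fix finitely many user types $i$, each with an erasure probability, a feedback channel, a total weight $\bar\alpha_i>0$ and a number $\tau_i\ge0$. Consider networks with $L$ users of each type, weights $\bar\alpha_i/L$, rate $\rho=L/S\le1$, and delays satisfying $D_i/S\to\tau_i$. Then $J^*/\underline J\to1$ as $S\to\infty$, however $L\le S$ varies.*

*(iii) If $N=1$ and $\rho(D+1)$ lies on step $d$, then*
$$0\le J^*-\Big(\frac{\kappa_d}{2p\rho}+\frac12\Big)\le\frac\rho2.\tag{17}$$

*Proof.* See Appendix E.

Part (ii) includes many users on a fully loaded channel ($L=S$), and a fixed set of users with a small budget ($L$ fixed).

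**Remark 3.** Choose integers $d_n$, and take rates proportional to $\sqrt{\alpha_n\kappa_{n,d_n}/p_n}$ with sum $\rho$. Suppose that each $\rho_n(D_n+1)$ lies in the interior of step $d_n$. These rates are then a local minimizer of the convex problem (16), hence a global one, and
$$\underline J=\frac1{2\rho}\left(\sum_n\sqrt{\frac{\alpha_n(1+\varepsilon_n)}{(1-\varepsilon_n)(1+g_n\varepsilon_n^{2d_n})}}\right)^2+\frac12.\tag{18}$$
With all $d_n=0$, the right side is a lower bound for arbitrary delays. Setting $g_n=0$ recovers [1, Theorem 3]. Setting $g_n=\varepsilon_n$ and $d_n=0$ recovers the perfect-feedback bound of [4], apart from its term proportional to $\rho$.

## VI. Numerical Results

Table II evaluates Theorem 5 for the ACKs mechanism with $\varepsilon=0.2$ and $\sigma=0.3$. Here $\bar M=5/11$ and $g=0.056$. The endpoints are rounded inward, and no simulation is involved.

**Table II. The first four steps. Zero feedback gives $K=1.2$.**

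| $d$ | Delays $\tau$ on the step | $K(\tau)$ | Share of the zero-delay gain that remains |
|---|---|---|---|
| 0 | $[0,\ 0.68]$ | 1.136364 | 100% |
| 1 | $[1.43,\ 1.82]$ | 1.197318 | 4.2% |
| 2 | $[2.30,\ 2.94]$ | 1.199892 | 0.17% |
| 3 | $[3.13,\ 3.98]$ | 1.199996 | 0.007% |

The steps appear already at the smallest lags, and almost all the value of feedback is lost by step 1. For one slotted user with $\rho=0.02$, (17) gives $J^*\in[36.011,36.022]$ for all $D\le33$. It gives $J^*\in[37.916,37.927]$ for $71\le D\le90$. The zero-feedback optimum is $38$, and the perfect-feedback bound of [4] is about $31.75$.

## VII. Conclusions

Under GAW traffic, the value of delayed feedback is governed by the number of outstanding reports and one constant of the feedback channel. For a continuous-time link, the resulting staircase is exact on explicit intervals when $\bar M<1$, and it holds asymptotically for every informative feedback channel. The same function $K$ bounds every slotted network and gives its optimum in a scaling limit. We have not found a closed form for $K$ between the steps, or at a fixed positive delay when $\bar M=1$. Bernoulli traffic also remains open.

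## Appendix A: Proof of Lemma 1

(i) Given the seed and all reports, the outcomes are independent with failure probabilities $M_k$. The conditional mean age just before transmission $k$ is therefore
$$H_k=\sum_{j\ge0}M_{k-1}\cdots M_{k-j}X_{k-j}.$$
All its moments are finite, because $X_k$ is bounded and $\mathbb EM^q\le\varepsilon$ for $q\ge1$. Taking means in (6) gives $\mathbb EX_0=p\mathbb EH_0$.

The conditional mean area under the age curve on $(t_{k-1},t_k)$ is $(H_k^2-M_{k-1}^2H_{k-1}^2)/2$. Its expectation is $(1-m^2)\mathbb EH_0^2/2$. By the ergodic theorem and $t_k/k\to\mathbb EX_0$, the time averages converge almost surely to limits whose means are given by (7).

The number of transmissions by time $T$ is at most $n(T+1)$. The time averages are thus bounded in $L^2$, and their expectations converge too. Starting from age zero changes the total area by an integrable amount.

(ii) In each block, run a fresh copy of the policy, and stop it after $n_0$ transmissions. This raises the expected average age of the copy by at most $T\Pr(\text{more than }n_0\text{ transmissions})$, which vanishes as $n_0\to\infty$.

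At the start of the block, add $n_1=\lceil\sqrt T\rceil$ simultaneous transmissions and ignore their reports. The expected age carried past them is at most $T\varepsilon^{n_1}/(1-\varepsilon^{n_1})$, and the added rate is $n_1/T$. Both vanish as $T\to\infty$. Choosing $T$ and then $n_0$ gives the block policy.

For the stationary version, let the state at a transmission consist of the seeds of the current and all later blocks, together with the reports of earlier transmissions in the current block. This is a Markov chain driven by the reports, and it returns to its initial law at each block start. The normalized expected occupation measure of one block is therefore invariant. The resulting two-sided chain defines a stationary policy. After its first incomplete block it runs i.i.d. blocks, so its age and rate are unchanged. ∎

## Appendix B: Proofs of Lemmas 2–4

*Proof of Lemma 2.* For $d=\infty$, take $H_k^*=\sum_{j\ge0}M_{k-1}\cdots M_{k-j}$. Iterating $H_k^*=1+\varepsilon H_{k-1}^*+\xi_{k-1}$ gives (8).

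For finite $d$, run (8) forward from index $-n$, with $H_k^*=0$ for $k<-n$. For $k>-n$, subtracting $\varepsilon$ times the equation for $k-1$ gives (6) with (9).

Suppose that all earlier values lie in $[0,B_d]$. Then all earlier $\xi_j$ lie in $[-\varepsilon B_d,(\bar M-\varepsilon)B_d]$. This gives the bounds on $X_k^*$ in (10), and hence $H_k^*\ge0$. It also gives
$$H_k^*\le\frac{1+(\bar M-\varepsilon)(1-\varepsilon^d)B_d}{p}=B_d.$$
Since $H^*_{-n}=1/p\le B_d$, induction proves (10).

By orthogonality of martingale differences, the difference $\Delta_k$ of two runs satisfies
$$\|\Delta_k\|^2=v\sum_{j=1}^d\varepsilon^{2j-2}\|\Delta_{k-j}\|^2$$
once both have started. The coefficients sum to $s_d<1$, so the runs converge in $L^2$ to a stationary solution as $n\to\infty$.

Finally, $B_d\le1/(p\varepsilon^d)$ gives $X_k^*\le1/p$. Thus $H_k^*$ is at most $1/p$ times the sequence for $d=\infty$, which bounds its moments. ∎

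*Proof of Lemma 3.* Let $Y_k=\sum_{i=1}^dc_i\xi_{k-i}$, with $c_{d+1}=0$. Since $c_i-\varepsilon c_{i+1}=\varepsilon^{i-1}$ and $c_1v=s_d$,
$$Y_0-\mathbb E[M_0Y_1\mid\mathcal G_{-1}]=\sum_{i=1}^d\varepsilon^{i-1}\xi_{-i}-s_dH_0^*=(1-s_d)H_0^*-\frac1p.$$
Multiply by the $\mathcal G_{-1}$-measurable variable $\eta_0$ and take means. By stationarity, the left side becomes
$$\mathbb E[Y_1(\eta_1-M_0\eta_0)]=\mathbb E[Y_1(X_1-X_1^*)].$$
The variable $X_1^*$ is $\mathcal G_{-d}$-measurable, or constant if $d=\infty$, so $\mathbb E[Y_1X_1^*]=0$. Hence
$$(1-s_d)\mathbb E[\eta_0H_0^*]=\frac{\mathbb E\eta_0}p+\sum_{i=1}^dc_i\mathbb E[\xi_0X_i].$$
From (7) and (8), we have $p\,\mathbb E\eta_0=1/r-1$ and $p^2(1-s_d)\|H_0^*\|^2=1$. Expanding $H_0^2=(H_0^*+\eta_0)^2$ yields
$$p^2(1-s_d)\mathbb EH_0^2=2/r-1+p^2\mathcal E_d.$$
Substituting into (7) and using (1) proves (11). ∎

*Proof of Lemma 4.* Use the intervals
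$$X_k=X_k^*+\Big(u-\sum_{i=0}^dX_{k-i}^*\Big)^+.$$
Each $X_k$ is $\mathcal G_{k-d-1}$-measurable, and any $d+1$ consecutive intervals sum to at least $u$. So this is a stationary policy for delay $u$, and the sum in (11) vanishes.

Its rate satisfies $1\le1/r\le1+w$. By (6), $\|\eta_0\|\le m\|\eta_0\|+w$, so $\|\eta_0\|\le w/(1-\sqrt\varepsilon)\le2w/p$. Therefore
$$K(ru)\le2prA\le\kappa_d\big(r(2-r)+4w^2\big)\le\kappa_d(1+4w^2).$$
Monotonicity of $K$ completes the proof. ∎

## Appendix C: Proof of Theorem 5

For $0<\tau\le\overline\tau_d$, (10) gives $w=0$ in Lemma 4 with $u=\tau$. Also $K(0)=\kappa_0\le\kappa_d$. This proves the upper bound.

For the lower bound, let $d\ge1$ and $\tau\ge\underline\tau_d$. Take any stationary policy, and recall that $t_0=0$. Put $b_i=c_i-c_{i+1}\in[0,\varepsilon^{i-1}]$. The variable $\min\{t_i,\tau\}$ is $\mathcal G_{-1}$-measurable, so it is orthogonal to $\xi_0$. Summation by parts and $\xi_0\ge-\varepsilon B_d$ give
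$$\sum_{i=1}^dc_i\mathbb E[\xi_0X_i]=\sum_{i=1}^db_i\,\mathbb E[\xi_0(t_i-\tau)^+]\ge-B_d\sum_{i=1}^d\varepsilon^i\,\mathbb E(t_i-\tau)^+.$$
By (6) and (10),
$$t_i=\sum_{l=1}^iX_l^*+\eta_i+\sum_{l=1}^{i-1}(1-M_l)\eta_l-M_0\eta_0\le i\beta_d+\Delta_i,$$
where $\Delta_i=\eta_0^-+\sum_{l=1}^i\eta_l^+$. Stationarity and the Cauchy–Schwarz inequality give
$$\|\Delta_i\|^2\le\big(\|\eta_0^-\|+i\|\eta_0^+\|\big)^2\le(i^2+1)\|\eta_0\|^2.$$
Apply $(x-z)^+\le x^2/(4z)$ with $x=\Delta_i$ and $z=\tau-i\beta_d>0$. We obtain
$$\mathcal E_d\ge\|\eta_0\|^2\left(1-s_d-\frac{B_d}2\sum_{i=1}^d\frac{(i^2+1)\varepsilon^i}{\tau-i\beta_d}\right)\ge0,$$
by (13). Hence $K(\tau)\ge\kappa_d$.

If $\bar M<1$, then $B_d=(1-\bar M)^{-1}-O(\varepsilon^d)$, which gives the estimate of $\overline\tau_d$. At $\tau=d\beta_d+Cd^2\varepsilon^d$, the terms with $i<d$ contribute $O(1/d)$ to the left side of (13), and the last term contributes at most $2B_d/C$. For a large constant $C$ and all large $d$, the total is below $1<2(1-s_d)$. Thus $\underline\tau_d=d+O(d^2\varepsilon^d)$. The lengths of the gaps between the steps are therefore summable. ∎

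## Appendix D: Proof of Theorem 6

Write
$$\omega=\varepsilon^d,\qquad\chi=\chi_d,\qquad a=\Big(\chi-\frac{\tau-d}d\Big)^+,\qquad\Gamma(u)=1-\frac{K(u)}{1+\varepsilon}.$$
Note that $\chi$ is a fixed positive multiple of $\omega$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over $\tau\in[d,d+1)$ and over policies.

### Achievability

Apply Lemma 4 with $u=d+1-\omega d^{7/8}$. Then $w=\omega\|(\Sigma-d^{7/8})^+\|$, where $\Sigma$ is a sum of $d+1$ consecutive $\xi_k$. Burkholder's inequality [16] gives $\|\sum\xi_k\|_6^2\le C\sum\|\xi_k\|_6^2$ for martingale differences, so $\mathbb E\Sigma^6=O(d^3)$. Hence $w^2\le\omega^2d^{-7/2}\mathbb E\Sigma^6=o(\omega^2)$. It follows that there are numbers $u_d=(d+1)(1-o(\omega))<d+1$ with
$$\Gamma(u)\ge g\omega^2-o(\omega^2)\qquad\text{for all }u\le u_d.\tag{19}$$

Suppose that $\Gamma(\tau(1-y_1))\ge\gamma_1$ and $\Gamma(\tau(1+y_2))\ge\gamma_2$, with $0<y_j=O(\omega)$ and $\gamma_j=O(\omega^2)$. Convexity of $K(u)/u$ gives
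$$\Gamma(\tau)\ge\frac{y_2\gamma_1+y_1\gamma_2}{y_1+y_2}-y_1y_2-O(\omega^3).\tag{20}$$
There are three cases.

- If $a>0$, use the points $u_{d-1}$ and $d(1+\chi)\le u_d$. Then $y_1=\chi-a+o(\omega)$ and $y_2=a+o(\omega)$. By (19), up to $o(\omega^2)$ we may take $\gamma_1=g\omega^2+\chi^2$ and $\gamma_2=g\omega^2$.
- If $a=0$ and $\tau\le u_d$, use (19) directly.
- If $a=0$ and $\tau>u_d$, use the points $u_d$ and $\tau(1+\omega)$, with $\gamma_2=0$. Here $y_1=o(\omega)$.

In each case, $\Gamma(\tau)\ge g\omega^2+a^2-o(\omega^2)$.

### Converse

By Lemma 1, it suffices to consider stationary policies with $r\le1+\omega^3$. We use Lemma 3 with the reference of lag $\infty$, and write $s=s_\infty$ and $\mathcal E=\mathcal E_\infty$. Thus $H_0^*=\sum_{j\ge0}\Pi_j$, where $\Pi_j=M_{-1}\cdots M_{-j}$. If $\mathcal E\ge0$, the required bound is immediate from (11). So assume $\mathcal E<0$.

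Put $U_k=X_k-1$ and $G_k=\sum_{j\ge0}\varepsilon^jU_{k-j}$. Since $U_k=\eta_k-M_{k-1}\eta_{k-1}$, both $\|U_0\|$ and $\|G_0\|$ are $O(\|\eta_0\|)$. Rearranging the sum in (11) gives
$$\mathcal E=(1-s)\|\eta_0\|^2+2\sum_{i\ge1}\varepsilon^{i-1}\mathbb E[\xi_0G_i].\tag{21}$$

We use two facts repeatedly. First, $G_i\mathbf 1\{t_i<\tau\}$ is $\mathcal G_{-1}$-measurable. So for every square-integrable $\mathcal G_{-1}$-measurable $Q$,
$$\big|\mathbb E[(M_0-\varepsilon)QG_i]\big|\le\|Q\mathbf 1\{t_i\ge\tau\}\|\,\|G_0\|.\tag{22}$$
Second, $t_n-n=\sum_{l=1}^nU_l$, so Chebyshev's inequality gives
$$\Pr(t_n\ge\tau)^{1/2}\le\frac{n\|U_0\|}{d-n}\qquad(1\le n<d).\tag{23}$$

**Step 1: The terms $i<d$ in (21) are negligible.** The event $\{t_i\ge\tau\}$ is contained in $\{t_i-t_{-j}\ge\tau\}$. The latter belongs to $\mathcal G_{-j-1}$ and is therefore independent of $\Pi_j$. Hence
$$\|\Pi_j\mathbf 1\{t_i\ge\tau\}\|\le m^j\Pr(t_{i+j}\ge\tau)^{1/2}.$$
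Let $i\le d/4$ and $j_0=\lfloor d/4\rfloor$. For $j\le j_0$, combine this bound with (23). For $j_0<j\le d^2$, use $\Pi_j\le\Pi_{j_0}$. For $j>d^2$, use $\|\Pi_j\|=m^j$. Summing over $j$ gives
$$\|H_0^*\mathbf 1\{t_i\ge\tau\}\|=O(i/d)\|U_0\|+O(m^{d^2}).$$
For $d/4<i<d$, using $\Pi_j\le1$ and (23) for $j\le d^2$ gives the bound $O(d^3)\|U_0\|+O(m^{d^2})$ instead. Since $m^{d^2}=o(\omega)$, (22) yields
$$\sum_{i<d}\varepsilon^{i-1}\big|\mathbb E[\xi_0G_i]\big|=O(1/d)\|\eta_0\|^2+o(\omega)\|\eta_0\|.$$
The terms $i\ge d$ in (21) total $O(\omega)\|\eta_0\|$. The assumption $\mathcal E<0$ therefore forces
$$\|\eta_0\|,\ \|U_0\|,\ \|G_0\|=O(\omega),\tag{24}$$
and the terms $i<d$ total $o(\omega^2)$.

**Step 2: The term $i=d$.** Let $f$ equal $0$ up to $\tau-\omega\sqrt d$, equal $1$ from $\tau$ on, and be linear in between. Set $\phi_k=f(t_{k+d}-t_k)$. This is a smoothed indicator that report $k$ arrives in time for transmission $k+d$. It is $\mathcal G_{k-1}$-measurable. By (24), it varies slowly:
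$$\|\phi_1-\phi_0\|\le\frac{\|U_{d+1}-U_1\|}{\omega\sqrt d}=O(d^{-1/2}).\tag{25}$$
The variable $(1-\phi_0)G_d$ is $\mathcal G_{-1}$-measurable, so $\mathbb E[\xi_0G_d]=\mathbb E[\phi_0\xi_0G_d]$. Define
$$R_k=\varepsilon^{d-1}\phi_{k-d}\xi_{k-d}+\sum_{i>d}\varepsilon^{i-1}\xi_{k-i}.$$
By stationarity,
$$\mathcal E=(1-s)\|\eta_0\|^2+2\mathbb E[G_0R_0]+o(\omega^2).\tag{26}$$

Let $\ell=\lfloor d^{1/4}\rfloor$. In $\mathbb E[\phi_0^2H_0^{*2}]$, replace $\phi_0$ by $\phi_{-\ell}$ and $H_0^*$ by $\sum_{j\le\ell}\Pi_j$. By (25) and the moment bounds, the error is $o(1)$. The two new factors are independent, so
$$\mathbb E[\phi_0^2H_0^{*2}]=\mathbb E\phi_0^2\;\mathbb EH_0^{*2}+o(1).$$
The terms of $R_0$ are orthogonal, and $p^2\mathbb E\xi_0^2=v/(1-s)=g(1-\varepsilon^2)$. Therefore
$$p^2\|R_0\|^2=g\omega^2+\chi^2\mathbb E\phi_0^2+o(\omega^2).\tag{27}$$

**Step 3: A lower bound on the quadratic term.** Define
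$$\psi_k=\frac1d\sum_{l=1}^d(\chi\phi_{k-l}-a),\qquad V_k=\frac{\psi_k}p-R_k.$$
Let $Z_k$ be the stationary solution of $Z_k=M_{k-1}Z_{k-1}+V_k-\varepsilon V_{k-1}$. Both $V_k$ and $Z_k$ are $\mathcal G_{k-1}$-measurable, with $L^4$ norms $O(\omega)$.

For $Q\in\{\eta,Z\}$, put $W^Q=\sum_{j\ge1}\varepsilon^{j-1}(M_{-j}-\varepsilon)Q_{-j}$. Iterating the recursions gives $\eta_0=G_0+W^\eta$ and $Z_0=V_0+W^Z$. Orthogonality gives $\mathbb E[W^QW^Z]=s\,\mathbb E[Q_0Z_0]$. Hence
$$\begin{aligned}
(1-s)\mathbb E[\eta_0Z_0]&=\mathbb E[G_0V_0]+\mathbb E[G_0W^Z]+\mathbb E[W^\eta V_0],\\
(1-s)\|Z_0\|^2&=\|V_0\|^2+2\mathbb E[W^ZV_0].
\end{aligned}$$

We claim that the three terms containing $W$ are $o(\omega^2)$. By (22), Hölder's inequality, (23) and (24),
$$|\mathbb E[G_0W^Z]|\le\|G_0\|\,\|Z_0\|_4\sum_{j\ge1}\varepsilon^{j-1}\Pr(t_j\ge\tau)^{1/4}=o(\omega^2).$$
Next consider the $j$th term of $\mathbb E[W^QV_0]$ for $j<d$. The variables $R_0$ and $\phi_{-l}$ with $l\ge j$ are $\mathcal G_{-j-1}$-measurable, so they contribute zero. The remaining part of $V_0$ is bounded by $j\chi/(pd)$. The terms $j<d$ thus total $O(\omega^2/d)$, and the terms $j\ge d$ total $O(\omega^3)$. This proves the claim.

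Now insert $\|\eta_0\|^2\ge2\mathbb E[\eta_0Z_0]-\|Z_0\|^2$ into (26). The terms $\mathbb E[G_0R_0]$ cancel, leaving
$$p^2\mathcal E\ge2p\,\mathbb E[G_0\psi_0]-\|\psi_0-pR_0\|^2-o(\omega^2).\tag{28}$$

**Step 4: Evaluation.** Both $\xi_k$ and $\phi_k\xi_k$ are martingale differences, so $\|\sum_{l=1}^dR_l\|=O(\omega\sqrt d)$. Hence
$$\mathbb E[\psi_0R_0]=\frac\chi d\,\mathbb E\Big[\phi_0\sum_{l=1}^dR_l\Big]=o(\omega^2).$$
The triangle inequality gives $\|\psi_0\|\le\|\chi\phi_0-a\|$.

Let $y=t_d/d-1$, so that $\mathbb Ey=1/r-1$. Since $|\psi_j-\psi_0|\le j\chi/d$,
$$p\,\mathbb E[G_0\psi_0]=p\sum_{j\ge0}\varepsilon^j\mathbb E[U_0\psi_j]=\mathbb E[U_0\psi_0]+o(\omega^2)=\mathbb E[y(\chi\phi_0-a)]+o(\omega^2).$$
Whenever $\phi_0>0$, we have
$$y\ge\frac{\tau-d}d-\frac\omega{\sqrt d}\ge\chi-a-\frac\omega{\sqrt d}.$$
Substituting these estimates and (27) into (28) gives
$$p^2\mathcal E\ge2\chi^2\,\mathbb E[\phi_0-\phi_0^2]-g\omega^2-a^2-2a(1/r-1)-o(\omega^2).$$
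The first term is nonnegative. By (11),
$$\frac{2pA}{1+\varepsilon}\ge1+(1-r)(1-2a)-r\big(g\omega^2+a^2+o(\omega^2)\big).$$
As $r\le1+\omega^3$, this gives $\Gamma(\tau)\le g\omega^2+a^2+o(\omega^2)$. ∎

## Appendix E: Proof of Theorem 7

Identify a transmission in slot $l$ with one at continuous time $l+1$. The continuous age then has integral $h_{n,t}-1/2$ over $[t,t+1)$, and the delay becomes $D_n+1$.

(i) Take a feasible policy with finite cost. Choose a sequence of horizons along which the average age and the rate $\rho_n$ of every user converge. Then $\sum_n\rho_n\le\rho$.

For user $n$, include the channel variables of all other users in the seed. This gives an admissible single-link policy. By Lemma 1(ii), the limiting AoI of user $n$ is at least $1/2+A_n^*(\rho_n+\delta,D_n+1)-\delta$ for every $\delta>0$. Since $K_n\ge1$, finite cost forces $\rho_n>0$. Let $\delta\to0$ and take the weighted sum.

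(ii) By convexity, users of one type may be given equal rates in (16). Since each $K_i$ is continuous and lies in $[1,2]$,
$$\frac{\underline J}S\to j^*\triangleq\min_{\sum_ir_i\le1}\sum_i\bar\alpha_iA_i^*(r_i,\tau_i).$$
Fix $\delta>0$. For every small $\gamma>0$, continuity and Lemma 1 give block policies for the delays $\tau_i+3\gamma$ with the following properties. They have a common length $T>2\gamma$, their rates satisfy $\sum_ir_i<1$, and their weighted age is at most $j^*+\delta$.

Give each user an independent virtual copy of its block policy, with a time unit of $S$ slots. Start the $L$ copies of each type at times $lTS/L$, for $0\le l<L$. Call their transmissions *requests*.

Divide time into frames of $F=\lceil\gamma S\rceil$ slots. If a frame has at most $F$ requests, serve them with fresh packets in the next frame. Otherwise drop them all, and draw fictitious outcomes and reports from the correct law. For large $S$, each report is available within $2F+D_i+1\le(\tau_i+3\gamma)S$ slots of its request. The virtual copies therefore evolve independently with their prescribed laws. The actual rate is at most $L\sum_ir_i/S\le\rho$.

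The block starts of one type form a lattice of spacing $TS/L$. So the mean number of requests in a frame is at most
$$\sum_ir_iT\Big(\frac{FL}{TS}+1\Big)\le F\sum_ir_i+T.$$
This number is a sum of $O(S)$ independent bounded variables. By Chebyshev's inequality, each frame is dropped with probability $O(1/S)$.

Let $\tilde h$ be a user's virtual age, in slots, at time $t-2F$. Then $h_{n,t}\le\tilde h+2F+1$, unless the frame containing the last virtual success by that time was dropped.

For large $S$, each block start leads to an actual delivery with probability at least $p_i/2$. These events are independent across every fourth block, because they depend on disjoint sets of virtual blocks. Thus $h_{n,t}/S$ and $\tilde h/S$ have exponential tails, uniformly in $t$ and $S$.

For every $C\ge1$, the exceptional event has probability at most $\Pr(\tilde h>CS)+O(C/S)$. Its probability therefore tends to zero, and by the Cauchy–Schwarz inequality it contributes $o(S)$ to $\mathbb Eh_{n,t}$. Hence $\limsup J^*/S\le j^*+\delta+2\gamma$. Let $\gamma\to0$ and then $\delta\to0$.

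(iii) The lower bound follows from (i) and Theorem 5. For the upper bound, scale time so that a slot has length $\rho$. The delay is then $\tau=\rho(D+1)$. Since $\tau>d$, we have $D\ge d$, and so $X_k^*\ge\tau/(d+1)\ge\rho$.

Round the times of the lag-$d$ reference up to a uniformly shifted grid of mesh $\rho$, and take the rounded $t_0$ as the origin. The rounding errors $e_k\in[0,\rho)$ are jointly stationary with the reports. The new intervals $X_k=X_k^*+e_k-e_{k-1}$ are $\mathcal G_{k-d-1}$-measurable and have mean one.

Rounding up preserves the bounds $X_k\ge\rho$ and $t_{k+d+1}-t_k\ge\tau$, since both right sides are multiples of $\rho$. The result is therefore a feasible slotted policy, and the sum in (11) vanishes. By (6),
$$\eta_k-e_k=M_{k-1}(\eta_{k-1}-e_{k-1})-(1-M_{k-1})e_{k-1}.$$
Thus $\eta_k-e_k\in[-\rho,0]$, and $|\eta_k|\le\rho$. Equations (1) and (11) give $A\le\kappa_d/(2p)+\rho^2/2$. The slotted AoI is $A/\rho+1/2$, which proves (17). ∎
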